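# The Price of Adaptivity in Euclidean Proximal Steps: A Geometric-Mean Law for Regularized Adaptive Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive method for regularized training needs the proximal operator of the regularizer in the metric of its preconditioner, but often only the Euclidean operator is available. We determine, up to absolute constants, how much of the benefit of adaptivity can be kept on convex problems with $k$ Euclidean proximal calls per gradient. Let $R_{\rm A}\le R_{\rm E}$ be the regret bounds of AdaGrad and of the nonadaptive proximal method over $T$ rounds. The optimal dimension-free regret is of order
$$R_{\rm A}+\min\big\{\sqrt{R_{\rm A}R_{\rm E}/k},\ R_{\rm A}\sqrt T\big\}.$$
Thus one call per round yields the geometric mean of the two classical bounds. The upper bound is attained by a deterministic algorithm with linear memory, and the lower bound holds for all randomized methods. If the domain of the regularizer lies in AdaGrad's cube, the optimal deterministic regret has $(T/k)^{1/4}$ in place of $\sqrt T$. Divided by $T$, the same expressions are the optimal training errors of methods that evaluate gradients only in the domain of the regularizer. Such methods can therefore be slower by a factor of order $T^{1/4}$ than methods that evaluate gradients outside it.

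## 1 Introduction

Sparse and low-rank models are commonly trained by adding a nonsmooth regularizer $\psi$ to the loss and taking proximal steps. Modern architectures also call for coordinate-wise preconditioning in the style of AdaGrad [5, 13]. The two ingredients fit together poorly. A regularizer is usually chosen so that its Euclidean proximal operator is cheap, and this property is generally lost under a diagonal change of metric.

Huang and Lee [8] face this difficulty in RAMDA, an adaptive dual averaging method for training structured neural networks. They approximate each preconditioned subproblem by a limited number of Euclidean proximal gradient steps, and give an inexactness condition that preserves stationarity of the limit and identification of its structure. These guarantees are asymptotic, and their nonadaptive method [7] has them too. They do not tell us whether the speed of an adaptive method survives when its subproblem must be solved through Euclidean calls.

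On convex problems this question has a precise form. AdaGrad has a regret bound $R_{\rm A}$ that can be smaller than the nonadaptive bound $R_{\rm E}$ by the square root of the dimension [3]. It assumes exact preconditioned proximal steps. We ask what the best guarantee is with $k$ Euclidean proximal calls per gradient.

The cost of solving one subproblem does not settle this. A method may alter its preconditioner, reuse earlier calls, skip subproblems, or use no subproblem at all. We therefore count calls over the entire run and allow arbitrary computation between them. Our contributions are the following.

1. ***An optimal way to spend Euclidean proximal calls.*** We give an algorithm with regret $O(R_{\rm A}+\sqrt{R_{\rm A}R_{\rm E}/k})$ for every convex regularizer. It learns the coordinate scales online and loses no logarithmic factor. Even $k=1$ retains the square root of AdaGrad's advantage.

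2. ***A matching lower bound.*** No method, randomized or not, does better. When $R_{\rm E}/R_{\rm A}\le T$, order $R_{\rm E}/R_{\rm A}$ calls per gradient are necessary and sufficient for AdaGrad's guarantee. For domains inside a cube, we also locate the point beyond which a Euclidean projection is worth no more to a deterministic method than linear optimization.

3. ***The place where gradients are evaluated matters.*** The lower bound holds for training a fixed convex loss if gradients are evaluated only in $\operatorname{dom}\psi$, as they are in RAMDA. A splitting method that evaluates them at an unstructured auxiliary point escapes it.

## 2 Related Work

**Regularized adaptive methods.** The analyses in [5, 13] assume exact preconditioned projections or proximal steps, as does ProxGen [21]. Deleu and Bengio [4] solve the subproblem for group sparsity by Newton's method. Melchior et al. [14] and Huang and Lee [8] use Euclidean proximal iterations, which apply to general regularizers. We know of no earlier tradeoff between the number of such iterations and the attainable adaptive guarantee.

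**Online learning with cheap oracles.** Hazan and Kale [6] obtain regret $O(T^{3/4})$ with one linear optimization per round. Garber and Kretzu [9] work in blocks and maintain an infeasible anchor alongside the feasible point that is played. We borrow both devices. Membership oracles give $\sqrt T$ regret with factors that depend on the shape of the set [15]. Weibel et al. [19] give numerical evidence that $T^{3/4}$ cannot be improved for online Frank–Wolfe schemes. Corollary 4 contains such a lower bound as a by-product, and we make no claim of priority for that special case. Our main lower bound must withstand full Euclidean projections.

**Sliding and splitting.** Gradient sliding [11] and conditional gradient sliding [12] balance the calls made to two oracles. Thekumparampil et al. [17] minimize nonsmooth convex functions with $O(1/\epsilon)$ projections or $O(1/\epsilon^2)$ linear optimizations, using gradients outside the feasible set. Zhao et al. [22] combine AdaGrad with stochastic ADMM. Our inner solver is Tseng's form [18] of Nesterov's accelerated dual averaging, applied in one of its two modes to a Moreau envelope.

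**Oracle lower bounds.** We use resisting oracles [16] and randomly hidden chains that a proximal call extends by only one link [20]. The new element is a chain whose links are orthogonal in the Euclidean metric but nearly cancel in the coordinates that carry the gradients.

## 3 Problem Setting and Algorithm

We write $\|\cdot\|$ for the Euclidean norm and $\|W\|_P^2=\langle W,PW\rangle$. The regularizer $\psi:\mathbb R^n\to[0,\infty]$ is closed and convex, with $\psi(0)=0$. A method accesses it through
$$\operatorname{prox}_{\tau\psi}(Z)=\arg\min_W\ \psi(W)+\tfrac1{2\tau}\|W-Z\|^2,$$
choosing both $Z$ and $\tau>0$. It may make $N=kT$ calls in total, where $k,T\ge1$ are integers. It competes with the set $\mathcal U$ defined by
$$\mathcal C=[-D_\infty,D_\infty]^n,\qquad \mathcal U=\{U\in\mathcal C\cap\operatorname{dom}\psi:\ \|U\|\le D_2\}.$$
The method knows $n,T,k,D_\infty,D_2$ and two numbers $0<R_{\rm A}\le R_{\rm E}$. We consider two problems.

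**The online problem.** In round $t$ the method plays $W^t$ and then observes $G^t$. The gradients satisfy
$$\hat R_{\rm A}:=D_\infty\sum_{i=1}^n\Big(\sum_{t=1}^T(G_i^t)^2\Big)^{1/2}\le R_{\rm A},\qquad 
\hat R_{\rm E}:=D_2\Big(\sum_{t=1}^T\|G^t\|^2\Big)^{1/2}\le R_{\rm E}. \tag{1}$$
Up to constants, these are the usual bounds of AdaGrad and of the nonadaptive proximal method. The regret is the supremum over $U\in\mathcal U$ of
$$\operatorname{Reg}(U)=\sum_{t=1}^T\big(\langle G^t,W^t-U\rangle+\psi(W^t)-\psi(U)\big).$$

**The training problem.** Let $F=f+\psi$, with $f:\mathbb R^n\to\mathbb R$ convex. The method makes $T$ gradient queries. A query at $W\in\operatorname{dom}\psi$ returns $G$ with $\mathbb E G\in\partial f(W)$ and $\mathbb E G_i^2\le\sigma_i^2$, conditionally on the past. A query outside $\operatorname{dom}\psi$ is refused. The vector $\sigma$ is unknown and satisfies
$$D_\infty\|\sigma\|_1\sqrt T\le R_{\rm A},\qquad D_2\|\sigma\|\sqrt T\le R_{\rm E}. \tag{2}$$
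The error of the output $\bar W$ is $\mathbb E F(\bar W)-\min_{\mathcal U}F$.

The *general class* allows every $\psi$ as above. The *confined class* requires $\operatorname{dom}\psi\subseteq\mathcal C$. Define
$$\mathcal R=R_{\rm A}\big(1+\sqrt{\rho/k}\big),\qquad
\rho=\begin{cases}\min\{R_{\rm E}/R_{\rm A},\,N\}&\text{for the general class},\\[2pt] \min\{R_{\rm E}/R_{\rm A},\,\sqrt N\}&\text{for the confined class}.\end{cases} \tag{3}$$

Our algorithm keeps the model fixed for $b$ rounds and then spends the $kb$ calls it has saved on one subproblem. Longer blocks make the model stale, but let the solver handle a worse-conditioned metric. We take
$$b=1+\lceil\rho/k\rceil,\qquad s=kb-1 .$$
The solver has two modes and a parameter $\mu>0$.

- If $\rho=R_{\rm E}/R_{\rm A}$, use mode S with $\mu=2R_{\rm E}/(kb^{3/2}D_2^2)$.
- Otherwise, for the confined class, use mode C with $\mu=R_{\rm A}/(13\sqrt b\,nD_\infty^2)$.
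- In the remaining case $b>T$, and the solver is never called.

> **Algorithm 1.** Set $X^1=Z^1=\hat W^1=0$. Split the rounds into $J=\lceil T/b\rceil$ blocks of length $b$, the last possibly shorter. For $j=1,\dots,J$:
>
> 1. Play $\hat W^j$ throughout block $j$, and set $g^j=b^{-1}\sum_{t\in\text{block }j}G^t$.
> 2. Set $\nu_i^j=\big(\sum_{l\le j}(g_i^l)^2\big)^{1/2}$ for each coordinate $i$.
> 3. If $j<J$, set $P^j=\mu I+\operatorname{Diag}(\nu^j)/D_\infty$ and obtain $(X^{j+1},Z^{j+1},\hat W^{j+1})$ from Algorithm 2 with input $(Z^j,g^j,P^j)$.
>
> For training, query the gradient at each played point and output the average of the $T$ played points.

## 4 Subproblem Solver

Given $(Z,g,P)$, an exact adaptive step would minimize $q+\psi$, where
$$q(X)=\langle g,X\rangle+\tfrac12\|X-Z\|_P^2.$$
We do not solve this problem to high accuracy. Instead we return a model and a separate anchor $Z^+$, which together satisfy the inequality that the regret analysis needs.

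Put $L=\mu s(s+1)/4$ and
$$\psi_L(X)=\min_W\ \psi(W)+\tfrac L2\|W-X\|^2.$$
This envelope is convex and satisfies $0\le\psi_L\le\psi$. Its gradient $L(X-\operatorname{prox}_{\psi/L}(X))$ is $L$-Lipschitz. The two modes linearize different parts of the subproblem. With $\iota_{\mathcal C}$ the indicator function of $\mathcal C$, they are:

| Mode | Linearized part $h$ | Retained part $\phi$ | Surrogate $\tilde\psi$ |
|---|---|---|---|
| S (smoothing) | $\psi_L$ | $q+\iota_{\mathcal C}$ | $\psi_L$ |
| C (confined) | $q$ | $\psi$ | $\psi$ |

> **Algorithm 2.** Let $a_i=\frac{2i}{s(s+1)}$, $\alpha_i=\sum_{l\le i}a_l$ and $x_0=z_0=Z$. Let $\Phi_0(z)=\frac\mu2\|z-Z\|^2$. For $i=1,\dots,s$:
>
> 1. $y_i=(\alpha_{i-1}x_{i-1}+a_iz_{i-1})/\alpha_i$.
> 2. $\Phi_i=\Phi_{i-1}+a_i(\ell_i+\phi)$, where $\ell_i(z)=h(y_i)+\langle\nabla h(y_i),z-y_i\rangle$.
> 3. $z_i=\arg\min\Phi_i$ and $x_i=(\alpha_{i-1}x_{i-1}+a_iz_i)/\alpha_i$.
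>
> Return $(X^+,Z^+,W^+)$, where $X^+=x_s$ and
>
> - in mode S, $Z^+=z_s$ and $W^+=\operatorname{prox}_{\psi/L}(x_s)$;
> - in mode C, $Z^+=(P+\mu I)^{-1}\big(P\sum_ia_iy_i+\mu z_s\big)$ and $W^+=x_s$.

Each iteration costs one proximal call and $O(n)$ arithmetic. In mode S the call gives $\nabla h$, and $z_i$ is found by coordinate-wise division and clipping. The model played is itself a proximal output. In mode C the call gives $z_i$. That mode is essentially a conditional gradient method, since a very long proximal step approximates linear optimization.

## 5 Analysis

The proofs are collected in Appendix A. We begin with the guarantee of the solver.

**Theorem 1.** *Let $Z\in\mathcal C$, and let $P\succeq\mu I$ be diagonal. Algorithm 2 makes at most $s+1$ proximal calls and returns $X^+,Z^+\in\mathcal C$ and $W^+\in\operatorname{dom}\psi$. For every $U\in\mathcal C$,*
$$\tilde\psi(X^+)+\langle g,X^+-U\rangle+\tfrac12\|X^+-Z\|_P^2+\tfrac12\|U-Z^+\|_{P+\mu I}^2\le\tilde\psi(U)+\tfrac12\|U-Z\|_{P+\mu I}^2+\varepsilon, \tag{4}$$
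*where $\varepsilon=0$ in mode S and $\varepsilon=8D_\infty^2\operatorname{tr}P/(s+1)$ in mode C.*

In mode S, summing (4) over the blocks gives regret at most
$$9\sqrt b\,R_{\rm A}+\frac{4R_{\rm E}}{k\sqrt b}.$$
The first term pays for stale models and the second for smoothing. Balancing them produces the geometric mean.

**Theorem 2.** *For either class, Algorithm 1 has regret at most $32\mathcal R$ and training error at most $32\mathcal R/T$. It makes at most $kt$ proximal calls in the first $t$ rounds, and uses $O(n)$ memory and $O(nkT)$ further arithmetic operations.*

Our main result is that this cannot be improved.

**Theorem 3.** *Fix $T,k\ge1$ and $0<R_{\rm A}\le R_{\rm E}$. In each case below, every online method has regret at least $\mathcal R/400$ on some instance, and every training method has error at least $\mathcal R/(400T)$ on some instance.*

*(a) The method is deterministic and the class is general or confined. The instance has dimension at most $640\rho^2N$, and $\psi$ is the indicator of a simplex.*

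*(b) The method is randomized and the class is general. The bounds hold in expectation, and the dimension is polynomial in $N$.*

*The online gradients are fixed before play begins. For the general class, the online bound also holds for finite-valued Lipschitz regularizers.*

Suppose that $R_{\rm E}/R_{\rm A}\le T$. By Theorems 2 and 3, the optimal regret for the general class is
$$\Theta\Big(R_{\rm A}+\sqrt{R_{\rm A}R_{\rm E}/k}\Big).$$
RAMDA with a cap of $k$ inner iterations evaluates gradients at convex combinations of its initial point and proximal outputs. It is therefore subject to the training bound when started at $0$. No change of preconditioner, momentum, inner solver or stopping rule can give it AdaGrad's guarantee for all convex regularizers unless $k=\Omega(R_{\rm E}/R_{\rm A})$.

Linear optimization is unaffected by a change of metric. The construction consequently also applies to projection-free methods in their usual Euclidean setting.

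**Corollary 4.** *Consider randomized methods that access a compact convex set $K\ni0$, contained in the Euclidean ball of radius $D$, through $N=kT$ linear optimizations. Let the gradients have norm at most $G$. The worst-case expected regret is at least $GDT/(384N^{1/4})$. If the method minimizes a convex function over $K$ with $T$ subgradient queries in $K$, its worst-case error is at least $GD/(384N^{1/4})$.*

Finally, the restriction on gradient queries is essential for training. The next statement is a variant of the guarantee for adaptive stochastic ADMM [22], using the extrapolation of Chambolle and Pock [2]. We prove it so that the comparison is self-contained.

**Proposition 5.** *If gradient queries are answered at every point of $\mathbb R^n$, there is a method with one proximal call per gradient and training error at most $(4R_{\rm A}+R_{\rm E}/\sqrt T)/T$.*

Take $k=1$ and $R_{\rm E}=\sqrt T R_{\rm A}$. Proposition 5 gives error $5R_{\rm A}/T$, including on the hard instances of Theorem 3. Methods that query only in $\operatorname{dom}\psi$ have worst-case error of order $T^{1/4}R_{\rm A}/T$.

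## 6 Conclusions

With only Euclidean proximal steps, adaptivity has a price that we have determined up to constants. An adaptive gain of a factor $\rho$ costs order $\rho$ calls per gradient, and a single call retains a gain of order $\sqrt\rho$. In training, evaluating gradients at an unstructured point can avoid this price. In online learning it cannot be avoided.

These are worst-case statements for convex problems in high dimension. Particular regularizers, such as the $\ell_1$ norm, are easier, and the hard training loss is nonsmooth. For the confined class, Theorem 3 covers deterministic methods only, because our randomized instance protrudes slightly from the cube.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Define
$$\Delta_i=\sum_{l\le i}\Big(\alpha_l\big(h(x_l)-\ell_l(x_l)\big)-\tfrac\mu2\|z_l-z_{l-1}\|^2\Big).$$
We claim that
$$\alpha_i(h+\phi)(x_i)\le\Phi_i(z_i)+\Delta_i. \tag{5}$$
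At $i=0$ both sides are read as zero. For the inductive step, use the strong convexity of $\Phi_{i-1}$, then $h\ge\ell_i$, and then the convexity of $\ell_i+\phi$:
$$\begin{aligned}
\Phi_i(z_i)&\ge\Phi_{i-1}(z_{i-1})+\tfrac\mu2\|z_i-z_{i-1}\|^2+a_i(\ell_i+\phi)(z_i)\\
&\ge\alpha_{i-1}(\ell_i+\phi)(x_{i-1})+a_i(\ell_i+\phi)(z_i)+\tfrac\mu2\|z_i-z_{i-1}\|^2-\Delta_{i-1}\\
&\ge\alpha_i(h+\phi)(x_i)-\Delta_i .
\end{aligned}$$
We also have
$$\alpha_s=1,\qquad x_i-y_i=\frac{a_i}{\alpha_i}(z_i-z_{i-1}),\qquad \frac{a_i^2}{\alpha_i}\le\frac4{s(s+1)}.$$
In both modes all $x_i,y_i,z_i$ lie in $\mathcal C$.

In mode S, the smoothness of $h$ and the choice of $L$ give $\Delta_s\le0$. The function $\Phi_s$ is $1$-strongly convex in $\|\cdot\|_{P+\mu I}$, so
$$\Phi_s(z_s)+\tfrac12\|U-z_s\|^2_{P+\mu I}\le\Phi_s(U)\le\psi_L(U)+q(U)+\tfrac\mu2\|U-Z\|^2.$$
Together with (5), this is (4).

In mode C, we have $\|z_i-z_{i-1}\|_P^2\le4D_\infty^2\operatorname{tr}P$, and hence $\Delta_s\le\varepsilon$. Put $\bar y=\sum_ia_iy_i$. Since $\ell_i(U)=q(U)-\frac12\|U-y_i\|_P^2$, Jensen's inequality gives
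$$\Phi_s(z_s)+\tfrac\mu2\|U-z_s\|^2\le\Phi_s(U)\le\psi(U)+q(U)-\tfrac12\|U-\bar y\|_P^2+\tfrac\mu2\|U-Z\|^2.$$
Completing the square gives
$$\|U-\bar y\|_P^2+\mu\|U-z_s\|^2\ge\|U-Z^+\|^2_{P+\mu I},$$
and (4) follows. Each coordinate of $Z^+$ is a convex combination of those of $\bar y$ and $z_s$, so $Z^+\in\mathcal C$. Finally, $x_s$ is an average of $z_1,\dots,z_s\in\operatorname{dom}\psi$. ∎

### A.2 Proof of Theorem 2

Each completed block is followed by at most $s+1=kb$ calls, and the solver stores only running sums. This proves the resource bounds.

If the class is general and $\rho=N$, the algorithm always plays $0$. Its regret is then at most $D_\infty\sum_t\|G^t\|_1\le\sqrt T\hat R_{\rm A}\le\mathcal R$. We now treat modes S and C.

Write $D=D_\infty$, $S=\|\nu^J\|_1$ and $P^0=\mu I$. Let $\varepsilon$ be the largest error in (4) over the run, or zero if the solver is not called. Fix $U\in\mathcal U$.

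In mode S, $\psi_L(X^j)=\psi(\hat W^j)+\frac L2\|\hat W^j-X^j\|^2$. Young's inequality gives
$$\langle g^j,\hat W^j-X^j\rangle+\psi(\hat W^j)\le\psi_L(X^j)+\|g^j\|^2/(2L).$$
In mode C, $\hat W^j=X^j$. Let $\Gamma=\sum_j\|g^j\|^2/(2L)$ in mode S and $\Gamma=0$ in mode C. Since $0\le\tilde\psi\le\psi$, $\tilde\psi(X^1)=0$ and $T\ge(J-1)b$,
$$\frac{\operatorname{Reg}(U)}b\le\Gamma+\sum_{j=1}^J\langle g^j,X^j-U\rangle+\sum_{j=1}^{J-1}\big(\tilde\psi(X^{j+1})-\tilde\psi(U)\big). \tag{6}$$
The term $j=J$ of the first sum is at most $2D\|g^J\|_1\le2DS$.

Put $d_j=\|X^{j+1}-Z^j\|_{P^j}^2$ and $d_0=0$. Substituting $X^{j+1}$ for $U$ in (4) and using $P^j\succeq\mu I$ gives
$$\|X^{j+1}-Z^{j+1}\|_{P^j}^2\le d_j+2\varepsilon.$$
For $j<J$, split $X^j-X^{j+1}$ at $Z^j$ and apply Young's inequality to each part. Since $\|X^j-Z^j\|_\infty\le2D$, we obtain
$$\langle g^j,X^j-X^{j+1}\rangle\le2\|g^j\|^2_{(P^j)^{-1}}+\tfrac14(d_{j-1}+d_j)+\tfrac\varepsilon2+D^2\operatorname{tr}(P^j-P^{j-1}). \tag{7}$$
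Summing (4) over $j<J$, with $Z^1=0$ and $\|U-Z^j\|_\infty\le2D$, gives
$$\sum_{j<J}\Big(\langle g^j,X^{j+1}-U\rangle+\tilde\psi(X^{j+1})-\tilde\psi(U)+\tfrac12d_j\Big)\le\mu\|U\|^2+2D^2\operatorname{tr}(P^{J-1}-P^0)+(J-1)\varepsilon. \tag{8}$$
Here $\operatorname{tr}(P^{J-1}-P^0)\le S/D$. Moreover, $(g_i^j)^2/\nu_i^j\le2(\nu_i^j-\nu_i^{j-1})$, with $\nu^0=0$ and $0/0=0$. Therefore
$$\sum_{j<J}\|g^j\|^2_{(P^j)^{-1}}\le2DS. \tag{9}$$
Combining (6)–(9) yields
$$\operatorname{Reg}(U)/b\le9DS+\mu\|U\|^2+\Gamma+\tfrac32(J-1)\varepsilon. \tag{10}$$
By Cauchy–Schwarz, $(g_i^j)^2\le b^{-1}\sum_{t\in\text{block }j}(G_i^t)^2$. Hence $DS\le\hat R_{\rm A}/\sqrt b$ and $\sum_j\|g^j\|^2\le\hat R_{\rm E}^2/(bD_2^2)$.

In mode S, $\varepsilon=0$ and $L\ge\mu k^2b^2/8$. With our choice of $\mu$, (10) becomes
$$\operatorname{Reg}(U)\le9\sqrt b\,\hat R_{\rm A}+\frac2{k\sqrt b}\Big(R_{\rm E}+\frac{\hat R_{\rm E}^2}{R_{\rm E}}\Big). \tag{11}$$
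Since $\rho/k\le b\le2+\rho/k$, this is at most $13\mathcal R$.

In mode C, we have $\varepsilon\le8(n\mu D^2+DS)/(kb)$, $J-1\le T/b$ and $kb^2\ge T$. Also $\|U\|^2\le nD^2$. Thus
$$\operatorname{Reg}(U)\le21\sqrt b\,\hat R_{\rm A}+13bn\mu D^2=21\sqrt b\,\hat R_{\rm A}+\sqrt b\,R_{\rm A}, \tag{12}$$
which is at most $32\mathcal R$.

The bounds (11), (12) and $\sqrt T\hat R_{\rm A}$ hold for every gradient sequence, whether or not it satisfies (1). In training, (2) and Jensen's inequality give $\mathbb E\hat R_{\rm A}\le R_{\rm A}$ and $\mathbb E\hat R_{\rm E}^2\le R_{\rm E}^2$. Convexity and unbiasedness then give
$$T\,\big(\mathbb EF(\bar W)-F(U)\big)\le\mathbb E\operatorname{Reg}(U)\le32\mathcal R.\qquad ∎$$

### A.3 Proof of Theorem 3

Steps 1–6 prove the lower bound $R_{\rm A}\sqrt{\rho/k}/384$ for the regret, and the same bound divided by $T$ for training. Step 7 adds the classical term $R_{\rm A}$.

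Put $M=4N$ and $\theta=1-1/\rho$, with the convention $0^0=1$. Then $M\ge4$, $1\le\rho\le M/4$ and $\theta^M\le e^{-4}<0.02$. We use two tolerances:
$$\delta=\begin{cases}0&\text{in case (a)},\\ 1/(100M^3)&\text{in case (b)},\end{cases}\qquad \eta=\frac{\delta^2}{31M}.$$

**Step 1: the set.** Let $m'=m\lceil2\rho\rceil^2$ and $n=m+m'$, with $m$ chosen later. We use vectors $e_1,\dots,e_{3M}\in\mathbb R^m$ such that, for all $j,l$,
$$|\langle e_j,e_l\rangle-\mathbf 1_{j=l}|\le\eta, \tag{13}$$
$$\|e_l\|_\infty\le\frac2{\sqrt m},\qquad\Big\|\sum_{j\le l}e_j\Big\|_\infty\le5\sqrt{\frac Mm},\qquad\Big\|\sum_{j\le l}\theta^{l-j}e_j\Big\|_\infty\le4\sqrt{\frac\rho m}. \tag{14}$$
We also use $e'_1,\dots,e'_{3M}\in\mathbb R^{m'}$ with the same properties, with $m'$ in place of $m$. Steps 5 and 6 construct these vectors.

With $e_0=e_0'=0$, define the links and the gradients by
$$u_j=(\theta e_j-e_{j-1},\ \theta e'_j+e'_{j-1}),\qquad g_i=\Big(\sum_{j\le i}\theta^{i-j}e_j,\ 0\Big).$$
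For exactly orthonormal systems, the two blocks contribute $-\theta$ and $\theta$ to $\langle u_j,u_{j+1}\rangle$. Hence (13) gives
$$|\langle u_j,u_l\rangle|\le8\eta\qquad(j\ne l). \tag{15}$$

For a sequence $1\ge\Lambda_1\ge\dots\ge\Lambda_{3M}\ge0$, put
$$v(\Lambda)=\sum_j\Lambda_ju_j,\qquad r(\Lambda)=\delta\Big(3M+1-\sum_j\Lambda_j\Big)\in[\delta,4M\delta].$$
Define
$$K_p=\{v(\Lambda)+w:\ \Lambda_j=0\text{ for }j>p,\ \|w\|\le r(\Lambda)\},\qquad K=K_{3M}.$$
These sets are nested, compact and convex, and they contain $0$. The set $K_p$ depends only on the vectors of index at most $p$. We take $\psi=\iota_K$, so that every proximal call returns the projection $\Pi_K$.

Let $v_l=\sum_{j\le l}u_j$, and let $\Sigma_l,\Sigma_l'$ be the partial sums of the two systems. Then
$$v_l=(e_l-\Sigma_l/\rho,\ \theta\Sigma_l'+\Sigma'_{l-1}). \tag{16}$$
Every $v(\Lambda)$ is a convex combination of $0,v_1,\dots,v_{3M}$. Set
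$$D_2=12\sqrt M,\qquad D_\infty=\frac{12}\rho\sqrt{\frac Mm},\qquad U=\frac1M\sum_{l=2M+1}^{3M}v_l .$$
By (14) and (16), $\|v_l\|\le D_2$, and the entries in the second block of $v_l$ have magnitude at most $10\sqrt{M/m'}\le D_\infty$. Those in the first block of $U$ have magnitude at most $(10/M+5/\rho)\sqrt{M/m}\le D_\infty$. Thus $U\in\mathcal U$.

If $\rho\le\sqrt N=\sqrt M/2$, the first block of every $v_l$ also has entries of magnitude at most $(2+5\sqrt M/\rho)/\sqrt m\le D_\infty$. In case (a), $K$ is therefore a simplex, and it lies in $\mathcal C$ when the class is confined.

All entries of $g_i$ are bounded in magnitude by those of the vector $\sigma$ that equals $4\sqrt{\rho/m}$ on the first block and $0$ on the second. It satisfies
$$D_\infty\|\sigma\|_1\sqrt T=96T\sqrt{k/\rho},\qquad D_2\|\sigma\|\sqrt T=\rho\cdot96T\sqrt{k/\rho}.$$
Multiplying the losses by $R_{\rm A}\sqrt{\rho/k}/(96T)$ makes (1) and (2) hold, since $\rho R_{\rm A}\le R_{\rm E}$. It therefore suffices to prove regret $T/4$ and training error $1/4$ before this scaling.

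**Step 2: the gradient $g_i$ tests link $i+1$.** Let $M\le i\le2M$. Up to an error of $2\rho\eta$, the product $\langle g_i,u_j\rangle$ equals $\theta^i$ for $j=1$, equals $-1$ for $j=i+1$, and vanishes otherwise. Also $\|g_i\|\le4\sqrt\rho$. For $W=v(\Lambda)+w\in K$, it follows that
$$\big|\langle g_i,W\rangle-(\theta^i\Lambda_1-\Lambda_{i+1})\big|\le6M\rho\eta+16\sqrt\rho\,M\delta\le\frac1{10M}. \tag{17}$$
The point $U$ has $\Lambda_j=1$ for $j\le2M+1$. Consequently,
$$\langle g_i,U\rangle\le-0.955,\qquad\langle g_i,W\rangle\ge-1.025\ \text{ on }K,\qquad\langle g_i,W\rangle\ge-0.025\ \text{ on }K_i. \tag{18}$$

**Step 3: a projection does not use unseen links.** We claim that
$$\langle z,u_l\rangle\le\eta\|z\|\ \text{ for all }l>p\quad\Longrightarrow\quad\Pi_K(z)=\Pi_{K_p}(z). \tag{19}$$
Let $d=\operatorname{dist}(z,K)$, and choose $\Lambda$ with $\|z-v(\Lambda)\|\le d+r(\Lambda)$. Then $\|z\|\le d+12\sqrt M+4M\delta\le d+7M$.

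Obtain $\Lambda'$ by setting the entries after $p$ to zero, and put $\lambda=\sum_{l>p}\Lambda_l$. By (15) and the hypothesis,
$$\begin{aligned}
\|z-v(\Lambda')\|^2-\|z-v(\Lambda)\|^2&\le2\sum_{l>p}\Lambda_l\langle z-v(\Lambda'),u_l\rangle\\
&\le2\lambda\eta(d+31M)\le2\lambda\delta(d+\delta).
\end{aligned}$$
On the other hand, $r(\Lambda')=r(\Lambda)+\delta\lambda$ and $r(\Lambda)\ge\delta$, so
$$(d+r(\Lambda'))^2-(d+r(\Lambda))^2\ge2\lambda\delta(d+\delta).$$
Hence $\|z-v(\Lambda')\|\le d+r(\Lambda')$, which gives $\operatorname{dist}(z,K_p)\le d$. Uniqueness of the projection proves (19).

**Step 4: a simulated run.** In the online problem, set $G^t=g_{i(t)}$ with $i(t)=M+4kt$. In the training problem, set $f=f_{2M}$, where
$$f_p(W)=\max_{M\le i\le p}\Big\{\langle g_i,W\rangle-\frac{i-M}{4M}\Big\}.$$
The oracle returns $g_i$ for the smallest maximizing index.

Let $W\in K_p$ with $M\le p\le2M$. By (17), piece $p$ exceeds every later piece at $W$ by at least $\frac1{4M}-\frac2{10M}>0$. Thus the oracles of $f$ and $f_p$ agree on $K_p$.

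Call each proximal call, play, gradient query or final output a *move*. There are at most $N+T+1<M$ moves. We simulate the method with a counter $p$, initially $M$, as follows.

- At each move, with argument $z$, first increase $p$ by one.
- Answer a proximal call by $\Pi_{K_p}(z)$.
- Answer a gradient query by the oracle of $f_p$ if $z\in K_p$, and refuse it otherwise.
- After the play in online round $t$, replace $p$ by $\max\{p,i(t)\}$ and reveal $g_{i(t)}$.

The counter stays below $3M$ online and below $2M$ in training. Everything revealed depends only on vectors of index at most the current $p$.

Call the simulation *successful* if (13) holds for both systems and every move satisfies the hypothesis of (19), with $p$ taken just after its increase by one. In that case (19) shows that the argument of a move lies in $K$ exactly when it lies in $K_p$. By induction, a successful simulation coincides with the true run. We may assume that all plays and the output lie in $K$, since otherwise the regret or error is infinite.

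In a successful training run the output lies in some $K_p$ with $p<2M$. By (18),
$$f(\bar W)-f(U)\ge-0.025-0.25+0.955=0.68.$$

In a successful online run, call round $t$ *late* if $p\le i(t)$ just before the update $p\leftarrow\max\{p,i(t)\}$. This update adds at most $4k$ in a late round and nothing in any other round. The counter rises by at least $M=4N$ in total, and moves account for at most $N+T\le2N$. At least $T/2$ rounds are therefore late.

In a late round $W^t\in K_{i(t)}$, so by (18) it contributes at least $0.93$ to $\operatorname{Reg}(U)$. Every round contributes at least $-0.07$. Hence $\operatorname{Reg}(U)\ge0.43T$.

**Step 5: deterministic methods.** Take $m=16M$, so that $n\le640\rho^2N$. We choose $e_j$ and $e_j'$ only when the counter reaches $j$, with the first $M$ chosen at the start. We require $e_j$ to be a unit vector orthogonal to its predecessors and to the first block of every move so far, including the current one. These are at most $4M$ linear equations.

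To maintain (14), let $I$ be the set of coordinates at which both
$$|\Sigma_{j-1}|\le2\sqrt{3M/m}\qquad\text{and}\qquad\Big|\sum_{l<j}\theta^{j-1-l}e_l\Big|\le2\sqrt{\rho/m}.$$
By orthonormality, the squared norms of these two vectors are at most $3M$ and $\rho$. Each condition thus fails on at most $m/4$ coordinates, and $|I|\ge m/2$.

As in [1], take a vertex of the polytope cut out of $[-1,1]^I$ by the equations. At least $|I|-4M\ge m/4$ of its entries are $\pm1$. Extend it by zero and normalize it to obtain $e_j$. Then $\|e_j\|_\infty\le2/\sqrt m$.

On $I$, the two sums in (14) are at most $(2\sqrt{3M}+2)/\sqrt m$ and $(2\sqrt\rho+2)/\sqrt m$ in magnitude. Outside $I$ their magnitudes do not increase. This proves (14). Construct $e_j'$ in the same way, and complete both systems by the same rule when the run ends.

A move that raises the counter to $p$ is orthogonal, block by block, to all vectors of index at least $p$. It is therefore orthogonal to $u_l$ for every $l>p$. The simulation is successful, and Step 4 applies to the resulting fixed instance.

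**Step 6: randomized methods.** Let $\zeta_j$ be independent uniform signs. Define scalar random variables recursively by $\xi_j=\zeta_j\mathbf 1_{\Omega_j}/\sqrt{\Pr(\Omega_j)}$, where
$$\Omega_j=\Big\{\Big|\sum_{l<j}\xi_l\Big|\le2\sqrt{3M},\quad\Big|\sum_{l<j}\theta^{j-1-l}\xi_l\Big|\le2\sqrt\rho\Big\}.$$
By induction, the $\xi_j$ are martingale differences of unit variance, and Chebyshev's inequality gives $\Pr(\Omega_j)\ge1/2$. In particular, $|\xi_j|\le\sqrt2$.

Use an independent copy of this process for each coordinate of $(\sqrt m\,e_j)_j$ and of $(\sqrt{m'}\,e'_j)_j$. Then (14) always holds, for the same reason as in Step 5. Each inner product in (13) has mean $\mathbf 1_{j=l}$ and variance at most $4/m$. The probability that (13) fails for either system is at most $72M^2/(m\eta^2)$.

Let $\mathcal F_j$ be generated by the method's random seed and the vectors of index at most $j$. In the simulation, the event that a given move starts with counter $j$ belongs to $\mathcal F_j$. On that event its argument $z$ is $\mathcal F_j$-measurable.

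For $l\ge j+2$, the coordinates of $u_l$ are conditionally independent given $\mathcal F_j$. They have conditional mean zero and magnitude at most $4/\sqrt m$. Therefore
$$\Pr\big(\langle z,u_l\rangle>\eta\|z\|\ \big|\ \mathcal F_j\big)\le\frac{16}{m\eta^2}.$$
There are at most $3M^2$ pairs of a move and a link. With $m=\lceil12000M^2/\eta^2\rceil$, which is polynomial in $N$, the simulation succeeds with probability at least $0.99$.

Hence some fixed choice of the vectors satisfies (13) and gives success with probability at least $0.99$ over the seed. On this instance, (18) shows that the regret is always at least $-0.07T$ and that $F(\bar W)-F(U)$ is always at least $-0.07$. With Step 4, the expected regret exceeds $T/4$ and the training error exceeds $1/4$.

For a finite-valued regularizer in the online problem, replace $\iota_K$ by $\beta\operatorname{dist}(\cdot,K)$, where $\beta=4\sqrt\rho\ge\max_t\|G^t\|$, and scale $\beta$ with the losses. Its proximal operator at $z$ is determined by $z$, the step size and $\Pi_K(z)$. Playing $z$ costs at least as much as playing $\Pi_K(z)$. Steps 4–6 therefore apply with each play replaced by its projection.

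**Step 7: the classical term.** Take $n=1$, $D_\infty=D_2=1$, $\psi=\iota_{[-1,1]}$ and $\sigma=R_{\rm A}/\sqrt T$.

Online, independent gradients $\pm\sigma$ with uniform signs give expected regret $\mathbb E|\sum_tG^t|\ge R_{\rm A}/\sqrt3$, by Hölder's inequality and the fourth moment. Some fixed sequence does at least as well.

For training, let $\gamma=1/(4\sqrt T)$ and $f_\pm(W)=\pm\gamma\sigma W$, with gradients in $\{-\sigma,\sigma\}$ of mean $\pm\gamma\sigma$. The two laws of $T$ gradients have Kullback–Leibler divergence at most $3\gamma^2T=3/16$. By Pinsker's inequality [10], their total variation distance is at most $\sqrt{3/32}<1/3$. The two errors sum to
$$\gamma\sigma\,(2+\mathbb E_+\bar W-\mathbb E_-\bar W)\ge\tfrac43\gamma\sigma,$$
so one of them is at least $R_{\rm A}/(6T)$.

The online instance may again use $\sigma\operatorname{dist}(\cdot,[-1,1])$ in place of the indicator. Finally,
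$$\max\Big\{\frac{R_{\rm A}}6,\ \frac{R_{\rm A}\sqrt{\rho/k}}{384}\Big\}\ge\frac{\mathcal R}{400}.\qquad ∎$$

### A.4 Proof of Corollary 4

Use the construction of case (b) with $\rho=\sqrt N=\sqrt M/2$. Suppose that $z\ne0$ satisfies the hypothesis of (19). For $W=v(\Lambda)+w\in K$, define $\Lambda'$ and $\lambda$ as in Step 3. Then
$$W'=v(\Lambda')+w+\delta\lambda z/\|z\|\in K_p,\qquad\langle z,W'-W\rangle\ge\lambda(\delta-\eta)\|z\|.$$
Since $\delta>\eta$, the maximizers of $\langle z,\cdot\rangle$ over $K$ and over $K_p$ coincide. Let the oracle return the maximizer of least norm, which is $0$ when $z=0$. Steps 4 and 6 then hold with linear optimizations as moves.

Now apply the map $(x,y)\mapsto(x,y/\rho)$ to $K$. Linear optimization over the image is linear optimization over $K$, and the losses are unchanged because they depend only on the first block. By (14) and (16), the image lies in a ball of radius $\sqrt{12^2+20^2}+4M\delta\le24$. The gradients have norm at most $4N^{1/4}$. So we may take $GD=96N^{1/4}$, while the regret is at least $T/4$ and the error at least $1/4$. Rescaling proves the claim. ∎

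### A.5 Proof of Proposition 5

Let $\tau=D_2^2\sqrt T/R_{\rm E}$ and $X^1=Y^0=Y^1=0$. In round $t$, query $G^t$ at $X^t$. Let $P^t$ be diagonal with entries $(\sum_{l\le t}(G_i^l)^2)^{1/2}/D_\infty$, and set
$$\begin{aligned}
X^{t+1}&=\arg\min_{X\in\mathcal C}\ \langle G^t+2Y^t-Y^{t-1},X\rangle+\tfrac12\|X-X^t\|^2_{P^t+I/\tau},\\
W^{t+1}&=\operatorname{prox}_{\tau\psi}(X^{t+1}+\tau Y^t),\qquad Y^{t+1}=Y^t+(X^{t+1}-W^{t+1})/\tau .
\end{aligned}$$
Output $\bar W=T^{-1}\sum_{t=1}^TW^{t+1}$.

Fix $U\in\mathcal U$ and put $\Delta^t=Y^t-Y^{t-1}$, so that $\Delta^1=0$. With norms taken in the metric $P^t+I/\tau$, the optimality of $X^{t+1}$ gives
$$\langle G^t+Y^{t+1}+\Delta^t-\Delta^{t+1},X^{t+1}-U\rangle\le\tfrac12\big(\|U-X^t\|^2-\|U-X^{t+1}\|^2-\|X^{t+1}-X^t\|^2\big).$$
Summed over $t$, the terms involving $\Delta$ equal
$$\sum_{t=1}^T\langle\Delta^t,X^{t+1}-X^t\rangle-\langle\Delta^{T+1},X^{T+1}-U\rangle.$$
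Apply Young's inequality to these terms using the $I/\tau$ part of the metric, and to $\langle G^t,X^t-X^{t+1}\rangle$ using the $P^t$ part. Telescoping as in (8) and (9) gives
$$\sum_{t=1}^T\big(\langle G^t,X^t-U\rangle+\langle Y^{t+1},X^{t+1}-U\rangle\big)\le3\hat R_{\rm A}+\frac{D_2^2}{2\tau}+\frac\tau2\sum_{t=2}^{T+1}\|\Delta^t\|^2.$$
For $t\ge2$ we have $Y^t\in\partial\psi(W^t)$ and $W^t=X^t-\tau\Delta^t$. Hence
$$\psi(W^t)-\psi(U)\le\langle Y^t,X^t-U\rangle-\tfrac\tau2\big(\|Y^t\|^2-\|Y^{t-1}\|^2+\|\Delta^t\|^2\big).$$
Adding these inequalities yields
$$\sum_{t=1}^T\big(\langle G^t,X^t-U\rangle+\psi(W^{t+1})-\psi(U)\big)\le3\hat R_{\rm A}+\frac{D_2^2}{2\tau}-\frac\tau2\|Y^{T+1}\|^2.$$

Let $\bar X=T^{-1}\sum_{t=1}^TX^t$. Then $T(\bar W-\bar X)=X^{T+1}-\tau Y^{T+1}$. At every point, $f$ has a subgradient whose $i$th entry is at most $\sigma_i$ in magnitude. Therefore
$$T\big(f(\bar W)-f(\bar X)\big)\le D_\infty\|\sigma\|_1+\tfrac\tau2\|\sigma\|^2+\tfrac\tau2\|Y^{T+1}\|^2.$$
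Convexity, unbiasedness and (2) now give
$$T\big(\mathbb EF(\bar W)-F(U)\big)\le4R_{\rm A}+\frac{D_2^2}{2\tau}+\frac\tau2\|\sigma\|^2\le4R_{\rm A}+\frac{R_{\rm E}}{\sqrt T}.\qquad ∎$$
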